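# The Optimal Approximation Ratio for Weighted Example Selection under Restricted Strong Concavity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model agnostic learning from positive and unlabeled data can be reduced to choosing a few unlabeled examples and giving them non-negative weights. Dhurandhar and Gurumoorthy showed that greedy selection of $m$ examples attains a $1-e^{-\gamma}$ fraction of the optimum, where $\gamma$ is the restricted strong concavity of order $2m$ divided by the coordinate smoothness. We determine the best ratio available under these hypotheses. More generally, we do so for every output size $s$ and every order of strong concavity that is a multiple $qs\ge m$ of it. The ratio is the root $\tau$, capped at one, of $\tau+(1-\gamma)J(\tau)/q=\gamma s/m$, for an explicit function $J$. A randomized polynomial-time method comes arbitrarily close to $\tau$, and exceeding $\tau$ by a constant requires exponentially many oracle queries. In the original setting, $\tau\ge\gamma-\gamma^2(1-\gamma)/2>1-e^{-\gamma}$. For non-negative kernels such as the Gaussian we prove a further bound that does not vanish with $\gamma$.**

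***Index Terms*—pu learning, restricted strong concavity, approximation guarantees**

## I. Introduction

In learning from positive (P) and unlabeled (U) data, a classifier has to be built without any labeled negatives. One family of methods modifies the training loss. Another labels and weights the examples of U first, so that any classifier can be trained afterwards. Dhurandhar and Gurumoorthy [1] gave the second family a formal basis. Their method MAPUL greedily selects a weighted subset of U that matches P in maximum mean discrepancy (MMD). Their main result (Theorem III.3) states that after $m$ steps

$$f(L_{u+})\ge\big(1-e^{-c_{2m}/\tilde C_1}\big)f(L^*),\tag{1}$$

where $f$ measures the quality of the match and $L^*$ is the best set of $m$ examples.

The proof of (1) uses two properties of the objective: restricted strong concavity (RSC) with parameter $c_{2m}$, and restricted smoothness (RSM) along coordinates with parameter $\tilde C_1$. To our knowledge, bounds of this exponential form [2], [3], [4] are the best published ones in terms of these parameters. We ask how much the two properties really allow. Our method has three steps:

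(i) Give every example several copies, and run a swap search on the copies while a ridge penalty is gradually lowered.

(ii) If more than $m$ examples may be returned, lift the penalty from randomly chosen heavy examples and repeat.

(iii) Sample the output, keeping each example with probability proportional to its number of active copies.

### A. Advantages of our framework

(i) Under the hypotheses of (1), the ratio $\tau$ is strictly larger for every $\gamma=c_{2m}/\tilde C_1$. It tends to $1$ as $\gamma\to1$, whereas (1) stops at $1-1/e$.

(ii) One formula gives the whole trade-off between the ratio, the output size and the order of RSC. In particular it gives the exact output size at which the ratio becomes $1$.

(iii) The formula is optimal over RSC-RSM objectives, with no complexity assumption.

(iv) For MMD with a non-negative kernel, the ratio stays above a constant however small $\gamma$ is.

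## II. Problem Definition

Index U by $[n]$. Up to sign, scale and a constant, the squared MMD between P and the weighted examples is

$$l(w)=\mu^Tw-\tfrac12w^TKw,\tag{2}$$

where $K$ is the positive definite kernel matrix of U and $\mu_i$ is the mean kernel value between example $i$ and P. We allow any continuously differentiable $l:\mathbb R^n_+\to\mathbb R$ with $l(0)=0$, and set

$$f(L)=\max\{l(w):w\ge0,\ \mathrm{supp}(w)\subseteq L\}.$$

*Definition 1 (RSC and RSM, as in [1]):* Let $D(x,y)=l(y)-l(x)-\langle\nabla l(x),y-x\rangle$. A number $c_N>0$ is an RSC parameter of order $N$ if $D(x,y)\le-\frac{c_N}2\|y-x\|^2$ whenever $x,y\ge0$ are both $N$-sparse. A number $\tilde C_1$ is an RSM parameter if $D(x,y)\ge-\frac{\tilde C_1}2\|y-x\|^2$ whenever $x,y\ge0$ differ in one coordinate.

We must return at most $s\le n$ examples, and we compete with $V=f(L^*)=\max_{|L|\le m}f(L)$. Fix an integer $q\ge1$ with $N=qs\ge m$, and write

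$$\gamma=c_N/\tilde C_1\in(0,1],\qquad\beta=1-\gamma,\qquad r=s/m.$$

The setting of (1) is $r=1$, $q=2$. We scale $l$ so that $\tilde C_1=1$. We assume that the largest entry $g_0$ of $\nabla l(0)$, attained at index $i_0$, is positive, since otherwise $V=0$.

Define

$$J(t)=\frac{1-t}{t}\int_0^t\frac{x^2\,dx}{(1-x)^2}=2-t+\frac{2(1-t)\ln(1-t)}t=\sum_{j\ge2}\frac{2t^j}{j(j+1)}.$$

The series shows that $J$ is increasing and convex on $[0,1]$, with $J(0)=0$, $J(1)=1$ and $J(t)\le t^2$. Let $\tau=\tau(\gamma,r,q)$ be the largest $\tau\in[0,1]$ such that

$$\tau+\frac{1-\gamma}{q}J(\tau)\le\gamma r.\tag{3}$$

## III. Methodology

We first set up the relaxed objective and the algorithm, and then state the guarantees.

### A. Framework

Fix $0<\epsilon\le1/12$ and put

$$s_1=\lfloor(1-\epsilon)s\rfloor,\qquad\xi=\frac{\epsilon^2}{2N},\qquad\alpha=(1-7\epsilon)\tau,\qquad m_0=2\epsilon^{-2}\ln(1/\epsilon).$$

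The algorithm keeps a set $T$ of *released* examples, with $|T|<s_1$. Every other example has $q$ *copies*. A *configuration* $y$ gives a non-negative weight to each released example and each copy. Summing over the copies of each example gives a vector $w(y)\in\mathbb R^n_+$. The norm $\|y\|$ is always taken over the copies only. For a level $u\ge q$ put $p=u-\beta>0$ and

$$\Gamma(w)=l(w)+\frac\gamma2\sum_{i\notin T}w_i^2,\qquad G_u(y)=\Gamma(w(y))-\frac p2\|y\|^2.$$

By Definition 1, $G_u$ is $u$-smooth in the weight of any one copy, and

$$\Gamma(z)\le\Gamma(w)+\langle\nabla\Gamma(w),z-w\rangle\quad\text{for $N$-sparse }w,z\ge0.\tag{4}$$

An *active set* $S$ consists of $k=q(s_1-|T|)$ copies. Together with $T$ it involves at most $N$ examples. For such a set or any subset of it, let $\mathrm{Fit}(S,u)$ be the maximizer of $G_u$ over configurations supported on $S\cup T$.

If example $i$ has $k_i\ge1$ copies in $S$, it is best to split $w_i$ evenly among them. Hence Fit maximizes $l(w)-\frac12\sum_i\theta_iw_i^2$ on a fixed support, with $\theta_i=0$ on $T$ and $\theta_i=p/k_i-\gamma\ge0$ elsewhere. This is the weight update of MAPUL with a ridge term added.

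The levels follow the schedule

$$u(t)=\frac{q\,\psi(t)}t,\qquad\psi(t)=\alpha+\frac\beta q\int_t^\alpha\frac{x\,dx}{1-x},\qquad0<t\le\alpha.$$

It decreases from $\infty$ to $u(\alpha)=q$ and satisfies

$$-(1-t)u'(t)=u(t)/t-u(t)+\beta.\tag{5}$$

Let $I$ be the least integer with $q(1+\epsilon)^I\ge u(\epsilon\alpha)$. For $0\le j\le I$ put $u_j=q(1+\epsilon)^{I-j}$, and define $t_j$ by $u(t_j)=u_j$. Since $\psi$ is non-increasing, $\epsilon\alpha/(1+\epsilon)\le t_0\le\epsilon\alpha$. For $j<I$ put

$$\omega_j=\int_{t_j}^{t_{j+1}}\frac{u(t)\,dt}{2t(1-t)^2}.$$

Finally, given $y$ with active set $S$, let $x=\min_{a\in S}y_a$. The *excess* $e_i(y)$ of example $i$ is the sum of $y_a^2-x^2$ over its copies $a\in S$. We write $e(O)=\sum_{i\in O}e_i$, so that $\|y\|^2=kx^2+e([n])$.

### B. Algorithmic Description

**Algorithm 1** (ties are broken by a fixed rule)

**Swap**$(S,u)$:

1. Let $y=\mathrm{Fit}(S,u)$, and let $a_0\in S$ have the least weight.
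2. Let $v=\mathrm{Fit}(S\setminus\{a_0\},u)$. Among the copies not in $S\setminus\{a_0\}$, let $a_1$ have the largest partial derivative of $G_u$ at $v$.
3. Put $S'=(S\setminus\{a_0\})\cup\{a_1\}$. If $G_u(\mathrm{Fit}(S',u))>(1+\xi)G_u(y)$, set $S=S'$ and go to step 1. Otherwise return $(S,y)$.

**Pass**$(T)$:

1. Take an active set $S$ that contains a copy of $i_0$, or any active set if $i_0\in T$.
2. For $j=0,\dots,I$, set $(S,y^j)=\mathrm{Swap}(S,u_j)$.
3. Return $(S,y^I)$, the *value* $G_q(y^I)$, and the *scores* $\sigma_i=\sum_{j<I}\omega_je_i(y^j)$.

**Round**$(T,S)$:

1. Let $L$ contain $T$, and each $i\notin T$ independently with probability $k_i/q$.
2. Return $L$ if $|L|\le s$, and $\emptyset$ otherwise.

**Main:**

1. If $s\le m$, run Pass$(\emptyset)$ once.
2. If $s>m$, run $\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$ independent trials. A trial starts from $T=\emptyset$. It repeatedly runs Pass$(T)$ and adds to $T$ one example drawn in proportion to its score. It ends when all scores vanish or $|T|=s_1$.
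3. Apply Round to the pass of largest value.

### C. Theoretical Guarantees

Proofs are in the Appendix. Throughout, we assume $\min(m,s)\ge m_0$. The first lemma compares a swap-stable configuration with an arbitrary sparse vector.

**Lemma III.1.** *Let Swap at level $u\ge q$ return $(S,y)$, and put $F=G_u(y)$. Let $z\ge0$ be $m$-sparse and $O=\mathrm{supp}(z)\setminus T$. If $0<t\le1$, $\rho>0$ and $\rho(q|O|+1)\le k-1$, then*

$$l(z)+\Big(\gamma-\frac{ut}{q\rho}\Big)\frac{\|z_O\|^2}2\le\Big(1+\frac{k\xi}t\Big)F+\Big(\frac ut-u+\beta\Big)\frac{\|y\|^2}2+\frac u{2t}\Delta,$$

*where $\Delta=\rho\,e(O)-(1-1/k)\,e([n])$.*

From now on, $z$ is the optimal weight vector of $L^*$ and $\rho=(1-5\epsilon)r$. Call a pass *good* if

$$\rho(q|O|+1)\le k-1\qquad\text{and}\qquad\rho\,\sigma(O)\le(1-1/k)\,\sigma([n]).$$

Integrating Lemma III.1 along the schedule gives the next lemma. The two after it deal with the random steps.

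**Lemma III.2.** *A good pass has value at least $(1-2\epsilon)\alpha V$.*

**Lemma III.3.** *With probability at least $1-\epsilon$, some pass of Algorithm 1 is good. If $s\le m$, the only pass is good.*

**Lemma III.4.** *If $F=G_q(\mathrm{Fit}(S,q))$, the output $L$ of Round$(T,S)$ satisfies $\mathbb Ef(L)\ge(1-2\epsilon)F$.*

Together these give our main result.

**Theorem III.5.** *Algorithm 1 returns a set $L$ with $|L|\le s$ and*

$$\mathbb Ef(L)\ge(1-12\epsilon)\,\tau(\gamma,r,q)\,f(L^*).$$

If $s\ge m$ and $m<m_0$, enumeration finds $L^*$ itself, in polynomial time for fixed $\epsilon$. So for $s\ge m$, and in particular in the setting of (1), this ratio is attainable for every $m$.

**Corollary III.6.**

*(a) For all parameters, $\tau>1-e^{-\gamma r}$.*

*(b) In the setting of (1), $\gamma-\gamma^2(1-\gamma)/2\le\tau\le\gamma$, and $\tau=\gamma-\gamma^2/6+O(\gamma^3)$.*

*(c) With $\kappa=1/\gamma$, we have $\tau=1$ exactly when $s\ge\big(\kappa+\frac{\kappa-1}q\big)m$.*

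**Optimality:** We allow an algorithm two kinds of query. It may ask for $l(w)$ and $\nabla l(w)$ at any $w\ge0$. It may also ask for the maximizer of $l(w)-\frac12\sum\theta_iw_i^2$ over non-negative vectors supported in a given set, of any size, for any $\theta\ge0$. Both MAPUL and Algorithm 1 work in this model.

**Theorem III.7.** *Fix $\gamma\in(0,1)$, a rational $r>0$, an integer $q\ge1$ with $qr\ge1$, and $\epsilon>0$. Suppose $\tau=\tau(\gamma,r,q)<1$. There is $\delta>0$ such that the following holds for all large $m$ with $s=rm$ an integer, in a dimension $n=O(m)$. For every randomized algorithm that makes at most $e^{\delta m}$ queries and returns a set $L$ with $|L|\le s$, there is a concave $l$ with $c_{qs}/\tilde C_1\ge\gamma$ on which*

$$\Pr\big[f(L)>(\tau+\epsilon)f(L^*)\big]\le e^{-\delta m}.$$

**Non-negative kernels:** The objectives in Theorem III.7 are not quadratic, so particular kernels may allow more. The next result covers the Gaussian kernel used in the experiments of [1].

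**Theorem III.8.** *Let $l$ be given by (2), where $K$ has unit diagonal and non-negative entries, and let $s=m$. Put $\lambda=\frac12(1+\sqrt{1+4/q})$ and $\zeta=1-1/\lambda$, and suppose $(1-\zeta^2)(1+\lambda\beta)\ge1$. With $T=\emptyset$ and the initial set of Pass, run Swap at the single level $u=q(1+\zeta(1+\lambda\beta))$, and then apply Round. The output satisfies*

$$\mathbb Ef(L)\ge\frac{1-8\epsilon}{1+\lambda(1-\gamma)}\,f(L^*).$$

For $q=2$ we have $\lambda=(1+\sqrt3)/2$, and the condition holds for all $\gamma\le0.94$.

## IV. Numerical Comparison

Table I evaluates the bounds in the setting of (1), as $\epsilon\to0$. These are worst-case guarantees, and we report no experiments on data.

| $\gamma=c_{2m}/\tilde C_1$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Bound (1) | 0.095 | 0.259 | 0.393 | 0.503 | 0.593 | 0.632 |
| Theorem III.5 | 0.098 | 0.289 | 0.475 | 0.665 | 0.874 | 1 |
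| Theorem III.8 | 0.449 | 0.511 | 0.594 | 0.709 | 0.880 | n/a |

TABLE I. Guaranteed fractions of $f(L^*)$.

## V. Time Complexity

We count gradient evaluations and calls to Fit, in exact real arithmetic. For (2), each call to Fit is a convex quadratic program in at most $N$ variables.

Since $\psi\le\alpha/(1-\alpha)$, we have $u_0\le q/\epsilon^2$ and $I=O(\epsilon^{-1}\log(1/\epsilon))$. During a pass the objective never decreases. It starts at no less than $g_0^2/(2u_0)$, and it obeys $G_u(y)\le l(w(y))\le Ng_0^2/(2\gamma)$. Each accepted swap multiplies it by more than $1+\xi$. A pass therefore costs

$$O\big(N\epsilon^{-2}\log(N/(\gamma\epsilon))\big)$$

calls. There is one pass if $s\le m$, and there are $O(s\epsilon^{-1}\log(1/\epsilon))$ passes otherwise.

The value of $\gamma$ need not be known. Fit is a concave problem, and the count above holds, for every guess $\hat\gamma\in(0,1]$. One can try all powers of $1/(1+\epsilon)$ down to any crude lower bound on $\gamma$ and keep the best output. By (3), convexity of $J$ and $J(t)\le t$, the guess just below $\gamma$ loses a factor of at most $(1+\epsilon)^2$.

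## VI. Related Work and Discussion

Exponential bounds of the form (1) for sparse selection go back to Das and Kempe [3] for regression, and to Elenberg et al. [4] for RSC-RSM objectives. Non-negative weights were treated in [2] and applied to PU learning in [1]. In [3], [4], strong concavity is assumed along $2m$-sparse differences. This implies RSC of order $m$ in Definition 1, so the case $q=1$ of Corollary III.6(a) improves the exponential bound under that convention too.

Harshaw et al. [5] showed that $1-e^{-\gamma}$ is optimal for general set functions with submodularity ratio $\gamma$. An improvement therefore has to use more than weak submodularity. Fujii [6] analyzed unpenalized local search, which also handles matroid constraints, and obtained a ratio quadratic in the inverse condition number.

The closest algorithm to ours is that of Axiotis and Sviridenko [7]. They apply swaps in the style of [8] to a ridge-penalized objective, lift the penalty from randomly sampled heavy coordinates, and analyze the process with a martingale. We take these ideas from them. They use signed weights and a single ridge level, and reach the $m$-sparse optimum, up to any additive error, with $O(\kappa m)$ coordinates. Their theorem does not cover $s=m$. Lin, Mirrokni and Woodruff [9] showed, under a small-set expansion hypothesis, that no smaller power of $\kappa$ suffices even for least squares. Our additions are the schedule (5), the copies and the excess scores, which together yield the exact trade-off (3), and the matching lower bound.

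Local search on a surrogate objective is also the approach of Filmus and Ward [10]. The copies are a discrete version of the perspective relaxation, whose randomized rounding appears in [11], [12]. Hiding a random set from an oracle is a classical technique [13], [14], and our part in Theorem III.7 is the function that hides it.

Two questions are not settled here. Our bounds match only when the order of RSC is a multiple of $s$. Also, Theorem III.7 concerns the whole RSC-RSM class, and we make no optimality claim for the quadratic objective (2).

## Appendix

### A. Proof of Lemma III.1

Write $G=G_u$ and $b=\|y\|$. Let $a_0$ and $v$ be as in the last, rejected, iteration of Swap, so that $x=y_{a_0}$. Let $y'$ be $y$ with the weight of $a_0$ set to zero, and put $d=\|v-y'\|$.

The KKT conditions at $y$ and smoothness give $G(y')\ge F-ux^2/2$. Optimality of $v$ and of $y$, together with (4), gives

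$$G(y')\le G(v)-pd^2/2,\qquad G(v)\le F-p(d^2+x^2)/2.$$

Hence

$$px^2\le2(F-G(v))\le ux^2-pd^2,\qquad\text{and so}\qquad pd^2\le\beta x^2.\tag{6}$$

Put $h=u^2x^2-upd^2$. By (6), $h\ge upx^2$.

Let $g$ be the positive part of the derivative that selected $a_1$. By smoothness, adding $a_1$ to $v$ gains at least $g^2/(2u)$. The swap was rejected, so (6) gives

$$g^2\le h+2u\xi F.$$

Put $g_a=pv_a$ for $a\in S\setminus\{a_0\}$, and $g_a=g$ for all other copies. The KKT conditions at $v$ and the choice of $a_1$ give three facts:

- $\partial_i\Gamma(w(v))\le g_a$ for every copy $a$ of an example $i\notin T$;
- $\partial_i\Gamma(w(v))\le0$ for $i\in T$;
- $\langle\nabla\Gamma(w(v)),w(v)\rangle=p\|v\|^2$.

Let $\tilde O$ be the set of all $q|O|$ copies of examples in $O$, and put $\tilde z_a=z_i/q$ for a copy $a$ of $i$. By (4) and the AM-GM inequality,

$$\begin{aligned}\Gamma(z)&\le G(v)-\frac p2\|v\|^2+\sum_{a\in\tilde O}g_a\tilde z_a\\&\le G(v)-\frac p2\|v\|^2+\frac{ut}{2q\rho}\|z_O\|^2+\frac\rho{2ut}\sum_{a\in\tilde O}g_a^2.\end{aligned}\tag{7}$$

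For $a\in S\setminus\{a_0\}$, the Cauchy-Schwarz inequality and $p+\beta=u$ give

$$g_a^2\le upy_a^2+up^2(v_a-y_a)^2/\beta.$$

If $\beta=0$, then $d=0$ and the last term is omitted. By (6), the last terms sum to at most $upx^2\le h$. Also $upy_a^2\le h+u^2(y_a^2-x^2)$. Therefore

$$\sum_{a\in\tilde O}g_a^2\le(q|O|+1)h+u^2e(O)+2q|O|u\xi F.$$

The hypothesis on $\rho$ now bounds the last term of (7) by

$$\frac u{2t}\big[(k-1)x^2+\rho\,e(O)\big]-\frac{(k-1)pd^2}{2t}+\frac{k\xi F}t.$$

Next, $\|v\|^2\ge b^2-x^2-2bd+d^2$, so by (6)

$$G(v)-\frac p2\|v\|^2\le F-\frac p2b^2+pbd-\frac p2d^2.$$

Since $t\le1$, the terms containing $d$ in these two bounds total at most

$$pbd-\frac{kpd^2}2\le\frac{pb^2}{2k}\le\frac u{2t}\cdot\frac{b^2}k.$$

Finally, $(k-1)x^2+b^2/k=b^2-(1-1/k)e([n])$ and $\Gamma(z)=l(z)+\gamma\|z_O\|^2/2$. Substituting into (7) proves the lemma. □

### B. Proof of Lemma III.2

Let $F_j=G_{u_j}(y^j)$, and let $\Delta_j$ be the quantity $\Delta$ for $y^j$. For $t\in[t_j,t_{j+1})$ put $F(t)=G_{u(t)}(y^j)$. Then $F'(t)=-u'(t)\|y^j\|^2/2\ge0$. The function $F$ is non-negative, jumps only upward, and is at most $F_I$.

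Fix $t\in[t_j,t_{j+1})$. Apply Lemma III.1 to $y^j$ with the parameter $\hat t=tu_j/u(t)$, which lies in $[t,(1+\epsilon)t]\subset(0,1]$. We have

$$\frac{u_j}{\hat t}=\frac{u(t)}t,\qquad\frac{u_j\hat t}q\le(1+\epsilon)^2\psi(t),\qquad\frac{k\xi}{\hat t}\le\frac{N\xi}{t_0}\le\frac\epsilon\alpha.$$

Using $u_j\ge u(t)$, $F_j\le F(t)\le F_I$ and (5), we obtain

$$V+\Big(\gamma-\frac{(1+\epsilon)^2\psi(t)}\rho\Big)\frac{\|z_O\|^2}2\le F(t)+(1-t)F'(t)+\frac{\epsilon F_I}\alpha+\frac{u(t)}{2t}\Delta_j.\tag{8}$$

We integrate (8) over $[t_0,\alpha]$ with weight $(1-t)^{-2}$.

Exchanging the order of integration shows that the weighted mean of $\psi$ over $[0,\alpha]$ is $\alpha+\beta J(\alpha)/q$. By convexity and (3), this is at most $(1-7\epsilon)\gamma r$. The mean over $[t_0,\alpha]$ is no larger, because $\psi$ is non-increasing. Since $(1+\epsilon)^2(1-7\epsilon)\le1-5\epsilon$, the term containing $\|z_O\|^2$ has a non-negative integral.

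The last term of (8) integrates to

$$\sum_j\omega_j\Delta_j=\rho\,\sigma(O)-(1-1/k)\sigma([n])\le0.$$

After weighting, $F+(1-t)F'$ is the derivative of $F/(1-t)$, so its integral is at most $F_I/(1-\alpha)$. The total weight lies between $(\alpha-t_0)/(1-\alpha)$ and $\alpha/(1-\alpha)$. Hence $(\alpha-t_0)V\le(1+\epsilon)F_I$, and $t_0\le\epsilon\alpha$ finishes the proof. □

### C. Proof of Lemma III.3

Put $\rho'=(1-4\epsilon)r$ and $Z=s_1-|T|-\rho'|O|$. Initially $Z\ge3\epsilon s-1\ge2\epsilon s$, and always $Z\le s$. The assumption $m,s\ge m_0$ gives $\epsilon s\ge\max(\rho+1,1/\epsilon)$. So while $Z\ge\epsilon s$ we have $|T|<s_1$ and

$$k=q(Z+\rho'|O|)\ge\rho(q|O|+1)+1,\qquad k\ge1/\epsilon.\tag{9}$$

If $s\le m$, then also $\rho\le1-1/k$, and the first pass is good.

Otherwise, consider one trial, and stop it as soon as a pass is good or $Z<\epsilon s$. Before that time, (9) shows that each pass violates the second condition for being good. Its scores therefore do not all vanish, and the sampled example lies in $O$ with probability at least $(1-\epsilon)/\rho\ge1/\rho'$.

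Releasing the sampled example changes $Z$ by $\rho'-1$ if it lies in $O$, and by $-1$ otherwise. Thus $Z$ is a submartingale, stopped after at most $s$ steps. Optional stopping gives

$$2\epsilon s\le s\Pr[\text{good pass}]+\epsilon s.$$

Each trial succeeds with probability at least $\epsilon$, so all trials fail with probability at most $\epsilon$. □

### D. Proof of Lemma III.4

Let $y=\mathrm{Fit}(S,q)$, $w=w(y)$ and $\pi_i=k_i/q$. Sums below run over $i\notin T$ with $k_i\ge1$. Let $L$ denote the sampled set before the size test. Put $X_i=w_i$ on $T$, $X_i=w_i/\pi_i$ on $L\setminus T$, and $X_i=0$ elsewhere.

Replace $w_i$ by $X_i$ one coordinate at a time. Each change has mean zero given the earlier ones, so RSM gives

$$\mathbb E\,l(X)\ge l(w)-\frac12\sum\Big(\frac q{k_i}-1\Big)w_i^2\ge l(w)-\frac12\sum\Big(\frac{q-\beta}{k_i}-\gamma\Big)w_i^2=F.$$

It remains to bound the contribution of the event $|L|>s$. By (4),

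$$l(X)\le\Gamma(w)+\langle\nabla\Gamma(w),X-w\rangle=b_0+\sum b_i\,\mathbf 1[i\in L]/\pi_i,$$

where $b_i=w_i\,\partial_i\Gamma(w)$ and $b_0=\Gamma(w)-\sum b_i$. The KKT conditions give $b_i\ge0$ and $\sum b_i=p\|y\|^2=\langle\nabla\Gamma(w),w\rangle$. Inequality (4) at $z=0$ then gives $b_0\ge0$. As $F=b_0+\frac12\sum b_i$, we get $b_0+\sum b_i\le2F$.

Since $\mathbb E|L|=s_1$, the Chernoff bound gives $\Pr[|L|\ge s]\le e^{-\epsilon^2s/2}\le\epsilon$. By independence, $\Pr[|L|>s\mid i\in L]\le\epsilon$ as well. Hence $\mathbb E[l(X)\mathbf 1_{|L|>s}]\le2\epsilon F$. The lemma follows from $f(L)\ge l(X)$. □

### E. Proof of Theorem III.5 and Corollary III.6

Lemmas III.2, III.3 and III.4 give

$$\mathbb Ef(L)\ge(1-\epsilon)(1-2\epsilon)^2(1-7\epsilon)\tau V\ge(1-12\epsilon)\tau V.$$

Part (a) of the corollary is clear if $\tau=1$. Otherwise (3) is an equality, and comparing power series gives $\gamma r\le\tau+J(\tau)<-\ln(1-\tau)$.

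In part (b), $\tau=\gamma-\beta J(\tau)/2\le\gamma$. Now use $J(\tau)\le\gamma^2$ and $J(t)=t^2/3+O(t^3)$. Part (c) follows from $J(1)=1$. □

### F. Proof of Theorem III.7

For every small $\eta>0$, we construct instances with $c_N/\tilde C_1\ge\gamma/(1+4\eta)$ on which the ratio is at most $\tau+O(\eta)$. This suffices: $\tau$ is continuous in $\gamma$, so we can apply the construction to a slightly larger $\gamma$ and then take $\eta$ small.

Put $\beta'=\beta/q$ and $\bar\tau=1-\tau$. As $\tau<1$, (3) is an equality. In particular $\tau\le\gamma r$, and so $\beta r+\beta'\tau\le r$.

*A function of two variables.* For $a\le b\le1$ define

$$H(a,b)=\begin{cases}a\ln(a/b)-a+b,&a>\bar\tau b,\\ a\ln\bar\tau+\tau b+(\bar\tau b-a)^2/(2\bar\tau),&a\le\bar\tau b.\end{cases}$$

In the first case $a,b>0$. The two pieces have equal values and gradients on the ray $a=\bar\tau b>0$. Let $\omega=a/b$ in the first case and $\omega=\bar\tau$ in the second, so that $\bar\tau\le\omega\le1$.

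The second derivative of $H$ in the direction $(\dot a,\dot b)$ is $(\dot a-\omega\dot b)^2/a$ in the first case, where $a\le\omega$. It is $(\dot a-\omega\dot b)^2/\omega$ in the second. So in both cases it is at least $(\dot a-\omega\dot b)^2/\omega$.

Put $W=\tau-\beta'(\tau+\ln\bar\tau)$. For $0\le A\le M$ define

$$\Psi(A,M)=WM+\frac{\beta r}2A^2+\beta'\Big[\frac{(M-A)^2}2-H(1-M,1-A)\Big]-\frac{\beta r+\beta'\tau}2(A-1)_+^2.$$

Differentiating gives

$$\partial_A\Psi=\big(\beta r+\beta'(1-\omega)\big)\min(A,1)\in[0,r].\tag{10}$$

This vanishes at $A=0$. So setting $\Psi(A,M)=\phi(M):=\Psi(0,M)$ for $A<0$ extends $\Psi$ with a continuous gradient.

For $A\ge0$, the second derivative $\ddot\Psi$ in the direction $(\dot A,\dot M)$ satisfies two bounds:

$$\ddot\Psi\le\beta\big[r\dot A^2+(\dot M-\dot A)^2/q\big],\tag{11}$$

$$\ddot\Psi\le\big(\beta r+\beta'(1-\omega)\big)\dot A^2-\beta'(1/\omega-1)\dot M^2\le r\dot A^2.\tag{12}$$

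The first drops the contribution of $H$, and the second uses the lower bound on it. By (12), $\phi$ is concave. Thus $\ddot\Psi\le0$ for $A<0$, and both (11) and $\ddot\Psi\le r\dot A^2$ hold there too.

*The instances.* Let $n=s+\lceil m/\eta\rceil$ and $\bar w=\sqrt s/m$. Let $\chi(x)=x$ on $[0,\bar w]$. Beyond $\bar w$, let $\chi'$ fall linearly to $0$ over an interval of length $\bar w/\eta$ and then stay $0$. For $\eta\le1/2$,

$$0\le\chi(x)\le\min(x,\bar w/\eta),\qquad0\le\chi'\le1,\qquad-\eta/\bar w\le\chi''\le0.$$

For an $m$-subset $B\subset[n]$ put

$$M(w)=\frac1{\sqrt s}\sum_iw_i,\qquad A(w)=\frac1{\sqrt s}\sum_{i\in B}\chi(w_i)-\eta-\eta M(w),$$

$$l_B(w)=\Psi(A,M)-\eta(r+1)M^2-(\tfrac12+\eta)\|w\|^2.$$

Define $l_0$ in the same way, with $\phi(M)$ in place of $\Psi(A,M)$. Both functions vanish at $0$.

We always have $M-A\ge\eta$. Hence, whenever the first case of $H$ is used, $b\ge\eta$ and $a\ge\bar\tau\eta$. The second derivatives of $\Psi$ are therefore bounded by a constant independent of $m$. Along any segment, $l_B$ is $C^1$ and piecewise $C^2$ with finitely many pieces, so it suffices to bound its second derivatives.

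*Concavity.* Fix a direction $v$. Put $\chi_i=\chi'(w_i)$ on $B$ and $\chi_i=0$ elsewhere. Then $\dot M=\sum v_i/\sqrt s$ and $\dot A=\dot A_0-\eta\dot M$, where $\dot A_0=\sum\chi_iv_i/\sqrt s$. By (10), the term containing $\chi''$ is non-positive. By Cauchy-Schwarz, $r\dot A_0^2\le\sum\chi_i^2v_i^2$, so

$$r\dot A^2\le(1+\eta)\|v\|^2+2\eta r\dot M^2.$$

With (12), this shows that $l_B$ is $\eta$-strongly concave on the whole orthant. So is $l_0$.

Now let $v$ be the difference of two non-negative $N$-sparse vectors. It has at most $N$ positive and at most $N$ negative entries, so $(\dot M-\dot A_0)^2/q\le\sum(1-\chi_i)^2v_i^2$. Since $\chi_i^2+(1-\chi_i)^2\le1$, the bracket in (11) is at most

$$(1+\eta)\|v\|^2+2\eta(r+1)\dot M^2.$$

The second derivative of $l_B$ along $v$ is thus at most $(\beta(1+\eta)-1-2\eta)\|v\|^2\le-\gamma\|v\|^2$. So $\gamma$ is an RSC parameter of order $N$.

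*Smoothness.* Along a coordinate, $|\dot A|,|\dot M|\le1/\sqrt s$. By (10), the term containing $\chi''$ is at least $-r\eta/(\bar w\sqrt s)=-\eta$. The second derivative is therefore at least $-1-3\eta-O(1/s)$, with a constant that depends on $\eta$. So $\tilde C_1=1+4\eta$ is valid for large $m$.

*The gap.* The choice of $W$ gives $\phi'(\tau)=\tau$, so the concave function $\phi(M)-M^2/2$ is maximized at $M=\tau$. An $s$-sparse $w$ has $\|w\|^2\ge M^2$, and hence

$$l_0(w)\le\phi(\tau)-\frac{\tau^2}2=\tau\Big(W-\frac{\tau+\beta'J(\tau)}2\Big)=\tau\Big(W-\frac{\gamma r}2\Big).\tag{13}$$

The right side is positive because $\phi'(0)=W>0$.

At $w=\bar w\mathbf 1_B$ we have $M=1$, $A=1-2\eta$ and $\|w\|^2=r$. So for the objective $l_B$,

$$f(L^*)\ge W-\gamma r/2-O(\eta).\tag{14}$$

*Hiding $B$.* Draw $B$ uniformly and fix $w\ge0$. The sum $\sum_{i\in B}\chi(w_i)/\sqrt s$ has mean at most $\eta M$, and its $m$ terms lie in $[0,1/(\eta m)]$. Hoeffding's inequality [15] states that a sum of $m$ draws without replacement from numbers in $[0,c]$ exceeds its mean by $x$ or more with probability at most $e^{-2x^2/(mc^2)}$. Hence

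$$\Pr[A(w)\ge0]\le e^{-2\eta^4m}.$$

If $A(w)<0$, then $l_B=l_0$ in a neighborhood of $w$.

Fix the random bits of the algorithm and run it on $l_0$, for at most $e^{\delta m}$ queries. Record every queried point, every returned maximizer, and the maximizer of $l_0$ on the output set. These points do not depend on $B$. Take $\delta=\eta^4/2$. By a union bound, except with probability $e^{-\delta m}$, the functions $l_B$ and $l_0$ agree near all of them.

In that event all values and gradients agree. Each recorded maximizer is also a local maximizer of the corresponding problem for $l_B$, and by strong concavity it is the unique global one. So the run on $l_B$ is identical, and the value of its output obeys (13). By (14), its ratio is at most $\tau+O(\eta)$. Averaging over the random bits yields a fixed $B$ with the stated property. □

### G. Proof of Theorem III.8

Here $\tilde C_1=1$. Optimality of $z$ under scaling gives $\mu^Tz=z^TKz=2V$. Since $K$ has unit diagonal and non-negative entries, $\|z\|^2\le2V$.

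Put $\theta=\zeta(1+\lambda\beta)$ and $\nu=(1+\theta)/\lambda$, so that $u=q(1+\theta)$. From $\lambda(\lambda-1)=1/q$ and $1/\lambda=1-\zeta$ we get

$$\lambda\theta=\lambda-1+\beta/q,\qquad\beta+\nu=(1-\zeta^2)(1+\lambda\beta)\ge1.\tag{15}$$

In particular $\nu\ge\gamma$.

Let $(S,y)$ be the result of Swap. For $c\ge0$ write $G_q(cy)=c\,\mu^Tw(y)-c^2Q/2$, where $Q>0$ unless $y=0$. Put $R=\theta q\|y\|^2$. Optimality of $y$ under scaling at level $u$ gives $\mu^Tw(y)=Q+R$ and $G_u(y)=(Q+R)/2$.

Apply Lemma III.1 to the vector $cz$, with $t=1/\lambda$ and $\rho=1-5\epsilon$. By (9), its hypothesis holds and $\Delta\le0$. Also $k\xi\lambda\le\epsilon$. Using $\nu/\rho\ge\gamma$ and $\|z\|^2\le2V$ on the left, and (15) on the right, we get

$$\big(2c-(\beta+\nu/\rho)c^2\big)V\le(1+\epsilon)\frac{Q+2\lambda R}2.$$

The best choice of $c$ makes the left side $V/(\beta+\nu/\rho)\ge\rho V/(\beta+\nu)$. In particular $y\ne0$.

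Finally, we have the identity

$$(Q+R)^2-(1-\zeta^2)Q(Q+2\lambda R)=(\zeta Q-R)^2.$$

Therefore

$$G_q(\mathrm{Fit}(S,q))\ge\max_{c\ge0}G_q(cy)=\frac{(Q+R)^2}{2Q}\ge(1-\zeta^2)\frac{Q+2\lambda R}2\ge\frac{(1-6\epsilon)V}{1+\lambda\beta}.$$

Lemma III.4 completes the proof. □
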